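# DIMENSION-FREE SPECTRAL BOUNDS FOR BICRITERIA CLUSTERING OF ORTHOGONAL AND WELL-CONDITIONED SUBSPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study subspace clustering under arbitrary noise $Z$, measured in spectral norm. Suppose the clean samples lie in $K$ mutually orthogonal subspaces of dimension at most $r$. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that fits the data with $K$ subspaces of dimension at most $(4+\varepsilon)r$ and error $O(\log^{3/2}K)\|Z\|$. The factor does not depend on $r$, on the ambient dimension, or on the number of samples. The result needs no spectral gap and no assumption on how the samples are placed within their subspaces. For linearly independent subspaces the same bound holds, multiplied by the condition number of the clean data. We also show that no finite factor is possible with output dimension exactly $r$ unless P = NP, and that our relaxation must lose a factor of order $\sqrt{\log K}$.

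## 1 INTRODUCTION

When data lie on independent subspaces, the projector onto their row space is block diagonal, and its blocks reveal the clustering (Costeira & Kanade, 1998). The paper *Universal Clustering Bounds* (Anonymous, n.d.) turns this fact into a deterministic guarantee. Thresholding the empirical projector recovers the clusters if $\sqrt{8Kr}\,\|Z\|$, divided by a singular value gap, is smaller than every nonzero entry of the true projector in absolute value. This condition tightens as the clusters grow in number, dimension or size. That paper leaves open what can be guaranteed once the condition fails.

Here we give a guarantee that applies at every noise level, for orthogonal subspaces and, with a condition number, for independent ones. At high noise the labels need not be identifiable, so the goal is to fit the data nearly as well as the true subspaces do. Allowing the fitted subspaces a constant factor more dimensions, we achieve this in spectral norm up to a factor $O(\log^{3/2}K)$, in time polynomial in all size parameters. The main idea is to search for operators that approximately intertwine the data with diagonal matrices, and then to multiply $O(\log K)$ of them at random. The products isolate low-dimensional groups of samples, and they also keep the errors of different groups from accumulating in one direction.

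## 2 ANY SAMPLES, ANY NOISE

### The Model

Throughout, $K\ge2$, $\|\cdot\|$ is the spectral norm, and $X_S$ is the submatrix of $X$ with columns in $S$. We observe

$$X=M+Z\in\mathbb R^{m\times n}. \tag{1}$$

There is an unknown partition $\Omega_1,\dots,\Omega_K$ of the columns such that the columns of $M_{\Omega_k}$ span a subspace $\mathcal U_k$ of dimension at most $r$. The matrix $Z$ is arbitrary and may depend on $M$. We consider two cases.

- **Orthogonal subspaces.** The $\mathcal U_k$ are mutually orthogonal. Nothing else is assumed about $M$.
- **Independent subspaces.** The sum of the $\mathcal U_k$ is direct. We write $\delta$ for the smallest nonzero singular value of $M$, and $\kappa=\|M\|/\delta$.

### Clusterings as Projectors

A *$(K,s)$-projector* is an $n\times n$ orthogonal projector $Q$ that is block diagonal for some partition into at most $K$ parts, with every block of rank at most $s$. The columns of $XQ$ then lie in $K$ subspaces of dimension at most $s$.

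Conversely, suppose the columns of $\hat M$ are partitioned into $K$ groups of rank at most $s$. Projecting onto the row space of each group gives a $(K,s)$-projector $Q$ with $\hat MQ=\hat M$, and hence

$$\|X-XQ\|\le\|X-\hat M\|. \tag{2}$$

PCA attains error at most $\|Z\|$ with one subspace of dimension $Kr$. The difficulty is to use dimension $O(r)$.

## 3 ONE RELAXATION, ONE ROUNDING

### The Relaxation

Let $d=\min(Kr,\operatorname{rank}X)$. Let $X_0\in\mathbb R^{d\times n}$ hold the coordinates of the samples along the $d$ leading left singular vectors of $X$.

The unknowns are unit vectors $u_1,\dots,u_n\in\mathbb R^p$ and symmetric $d\times d$ matrices $A_1,\dots,A_p$, with $p$ unrestricted. For $g\in\mathbb R^p$ put

$$A_g=\sum_t g_tA_t,\qquad D_g=\operatorname{diag}\big(\langle g,u_i\rangle\big)_{i\le n},\qquad E_g=A_gX_0-X_0D_g .$$

Write $D_t,E_t$ when $g$ is the $t$-th coordinate vector. We minimize $\eta$ subject to

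$$\langle u_i,u_j\rangle\ge0,\qquad \sum_tA_t^2\preceq I,\qquad \|A_{u_i}\|_F^2\le r,\qquad \sum_tE_tE_t^{\mathsf T}\preceq\eta^2I \tag{3}$$

for all $i,j$. In the intended solution, $A_k$ projects onto $\mathcal U_k$ and $u_i$ is the indicator vector of the label of sample $i$.

Consider the Gram matrix of the vectors $u_i$ and $((A_t)_{jk})_t$. In this variable, the third constraint is convex quadratic and the others are linear or semidefinite. So (3) is a semidefinite program of polynomial size.

### The Rounding

Rescale the data so that $\eta=1$. Let $k_\lambda(B)$ be the number of singular values of $B$ whose square exceeds $\lambda$. If the optimum is $\eta=0$, read $k_\lambda$ as the rank, which is the limit $\eta\downarrow0$.

Let $\alpha\le1/20$ be a small constant multiple of $\varepsilon$. The integers $q,T=O_\alpha(\log K)$ are fixed in Section 6. Let $\mu=\mathbb E\ln\chi^2_3$, and set

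$$\beta=\frac{9q}{\alpha^2},\qquad \lambda=\frac{\beta}{\alpha^2},\qquad a=\alpha\, e^{\mu q-\sqrt{q/\alpha}},\qquad b=e^{\mu q+\sqrt{q/\alpha}}.$$

A *test* consists of vectors $g_1,\dots,g_q\in\mathbb R^p$ and a threshold $\tau\in[a,b]$. It gives sample $i$ the score $\psi_i=\prod_l\langle g_l,u_i\rangle$. Let $\nu$ be the measure on tests that is standard Gaussian in the $g_l$ and Lebesgue in $\tau$.

A *probe* is a pair of tests, with scores $\psi,\psi'$ and thresholds $\tau,\tau'$. Its *cap* is $\{i:\psi_i^2\ge\tau,\ \psi_i'^2\ge\tau'\}$, and we write $\Psi=\operatorname{diag}(\psi_i\psi_i')$. The product measure $\nu^2$ on probes has total mass $\Theta=(b-a)^2$, and $1\le\Theta\le K^{O_\alpha(1)}$.

1. Draw $N=T\lceil\Theta\rceil$ independent probes from $\nu^2/\Theta$. *Keep* a probe if its cap $S$ satisfies $k_\lambda((X_0)_S)\le(1+6\alpha)r$.
2. Give each sample to the first kept probe whose cap contains it. This defines *pieces* $S_1,\dots,S_N$, some of them empty. The remaining samples form the piece $S_0$.
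3. Let $L_s$ be the truncated SVD of $(X_0)_{S_s}$ of rank $k_s:=k_\lambda((X_0)_{S_s})$. For $s\ge1$, let $Q_s$ project onto the sum of the row spaces of $L_s$ and $L_s\Psi^{-1}$, where $\Psi$ comes from probe $s$ and is restricted to $S_s$. Let $Q_0$ project onto the row space of $L_0$. Put $R_s=(X_0)_{S_s}(I-Q_s)$.
4. Let $H$ project onto the $\lfloor\alpha r\rfloor$ leading eigenvectors of $\sum_{s\ge1}R_sR_s^{\mathsf T}$. Define $\hat M$ by $\hat M_{S_s}=(X_0)_{S_s}Q_s+HR_s$.
5. Give piece $s$ the weight $2k_s$, and place the pieces one at a time into the currently lightest of $K$ groups. Output the projector $Q$ that (2) associates with $\hat M$ and these groups.

## 4 DIMENSION-FREE GUARANTEES

Our main result is the following.

**Theorem 1.** *Fix $\varepsilon>0$. Suppose (1) holds with mutually orthogonal subspaces. Given $X$, $K$ and $r$, the algorithm of Section 3 runs in polynomial time. With probability at least $2/3$ it outputs a $(K,(4+\varepsilon)r)$-projector $Q$ with*

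$$\|X-XQ\|\ \le\ C_\varepsilon\,(\log K)^{3/2}\,\|Z\|,$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

The bound holds for every decomposition of the form (1), so the algorithm competes with the best choice of $K$ orthogonal $r$-dimensional subspaces. The output subspaces need not be orthogonal.

Intuitively, the noise may be arranged so that many clusters err in the same direction. A bound on the total squared error cannot exclude this. The theorem controls every direction at once, and the price depends only on the number of clusters.

For independent subspaces, we run the algorithm on the empirical projector in place of the data.

**Corollary 1 (Independent subspaces).** *Fix $\varepsilon>0$. Suppose (1) holds with independent subspaces, and let $\rho=\operatorname{rank}M\ge1$. Let $P$ project onto the row space of $M$, and let $\hat P$ project onto the $\rho$ leading right singular vectors of $X$. On input $\hat P$, with probability at least $2/3$ the algorithm outputs a $(K,(4+\varepsilon)r)$-projector $Q$ with*

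$$\|P-PQ\|\le C'_\varepsilon(\log K)^{3/2}\frac{\|Z\|}{\delta},\qquad \|X-XQ\|\le C'_\varepsilon\,\kappa\,(\log K)^{3/2}\|Z\|.$$

The first inequality says that every unit vector in the row space of $M$ is close to the range of $Q$, whichever cluster it belongs to. It is informative as soon as $\|Z\|/\delta$ is below a small multiple of $(\log K)^{-3/2}$. Neither $\sqrt{Kr}$ nor the smallest entry of $P$ appears.

### Practical Considerations

The algorithm does not need $\|Z\|$, $\delta$ or $\kappa$. If $\rho$ is unknown, trying every value and keeping the best fit of admissible dimension preserves the second inequality of Corollary 1. The ranks and the error of an output can be checked, so repetition makes the failure probability exponentially small.

We treat semidefinite programming, the SVD and Gaussian sampling as exact polynomial-time operations. The degree of the polynomial depends on $\varepsilon$, and we make no claim of practical speed. The guarantee concerns the fit and does not assert that the true labels are recovered.

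## 5 RELATED WORK

Without structural assumptions, even deciding whether points lie on $K$ lines is NP-hard (Megiddo & Tamir, 1982). Approximation and bicriteria algorithms for the least-squares objective take time exponential in $K$ or in $r$ (Deshpande et al., 2006; Feldman & Langberg, 2011), as do the exact algorithms of Bentert et al. (2025). Efficient recovery results under noise require geometric or probabilistic conditions on the samples (Soltanolkotabi et al., 2014; Wang & Xu, 2016). The result of Anonymous (n.d.) is the closest to ours in its model. It gives exact labels, but only at the small noise level described in Section 1.

Spectral-norm guarantees have mostly concerned clusters represented by a single center. For K-means, Kannan & Vempala (2009), Kumar & Kannan (2010) and Awasthi & Sheffet (2012) lose factors polynomial in $K$. Sinop (2016) removes the dependence on $K$ for orthonormal inputs, with error of order the square root of the optimum. Charikar & Hu (2021) give a constant-factor approximation for orthogonal nonnegative matrix factorization in Frobenius norm, and raise the spectral norm as a question. We know of no earlier published polynomial-time bound for subspaces of growing dimension whose spectral-norm factor is polylogarithmic in $K$ and independent of $r$.

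The proof borrows several ideas. Approximate commutation relations were used to find block structure by Maehara & Murota (2011) and Chandra et al. (2024). Assigning each sample to the first random set containing it follows Kleinberg & Tardos (2002). Our caps resemble the orthogonal separators of Chlamtac et al. (2006), and we analyze them with buffers, as Makarychev et al. (2024) do for graphs. Lemma 1 is a Davis–Kahan (1970) argument. Inequality (5) is a commutator form of the inequality of Araki & Yamagami (1981). The final concentration step is the method of Ahlswede & Winter (2002). The step specific to this paper is identity (11), which lets a product of noncommuting matrices control the error of a cap.

## 6 PROOF

The plan is to show that the relaxation is feasible, that the pieces have small individual and total dimension, and that their errors add up to a matrix of small norm.

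### Feasibility

Since $\operatorname{rank}M\le Kr$, the rank-$d$ truncation $X_d$ of $X$ satisfies $\|X-X_d\|\le\|Z\|$. Thus $Z'=X_d-M$ has $\|Z'\|\le2\|Z\|$.

Let $U$ hold the $d$ leading left singular vectors, so that $X_d=UX_0$. Let $\Pi_k$ project onto $\mathcal U_k$. Take $A_k=U^{\mathsf T}\Pi_kU$, and take $u_i=e_k$ for $i\in\Omega_k$. The first three constraints in (3) hold. Orthogonality gives $\Pi_kM=MD_k$, so

$$E_k=U^{\mathsf T}(\Pi_kZ'-Z'D_k).$$

Both $\sum_k\Pi_kZ'Z'^{\mathsf T}\Pi_k$ and $\sum_kZ'D_k^2Z'^{\mathsf T}$ have norm at most $\|Z'\|^2$. Hence the optimum satisfies

$$\eta\le2\|Z'\|\le4\|Z\|. \tag{4}$$

Until the end of the proof of Theorem 1, we normalize $\eta=1$ and write $X$ for $X_0$. Put $c_{ij}=\langle u_i,u_j\rangle$ and $\Delta_{ij}=\|u_i-u_j\|$.

### Two Rank Estimates

**Lemma 1.** *Let $B_i=\{j:c_{ij}\ge1-\alpha\}$. Then $X_{B_i}$ is within spectral distance $1/\alpha$ of a matrix of rank at most $(1+5\alpha)r$.*

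*Proof.* Let $A=A_{u_i}$. Since $\|A\|_F^2\le r$, at most $r/(1-2\alpha)^2\le(1+5\alpha)r$ eigenvalues of $A$ exceed $1-2\alpha$ in absolute value. Let $\Pi$ project onto the other eigenvectors.

By Cauchy–Schwarz and (3), $\|E_{u_i}\|\le1$. With $D=\operatorname{diag}(c_{ij})_{j\in B_i}$ we have

$$\Pi X_{B_i}=\big(A\Pi X_{B_i}-\Pi(E_{u_i})_{B_i}\big)D^{-1}.$$

So $x=\|\Pi X_{B_i}\|$ satisfies $(1-\alpha)x\le(1-2\alpha)x+1$, which gives $x\le1/\alpha$. ∎

Let $Y=(X^{\mathsf T}X)^{1/2}$, and let $P_X$ project onto its range. For sets $S,S^+$ of samples define

$$\ell(S^+)=\sum_{j\in S^+}(P_X)_{jj},\qquad \operatorname{cut}(S,S^+)=\sum_{i\in S,\ j\notin S^+}Y_{ij}^2 .$$

The set of all samples has $\ell$-weight $d$.

**Lemma 2.** *We have*

$$\sum_{i,j}Y_{ij}^2\Delta_{ij}^2\le2d, \tag{5}$$

*and for all $S,S^+$ and $x>0$,*

$$k_x(X_S)\le\frac{\ell(S^+)}{1-\alpha}+\frac{\operatorname{cut}(S,S^+)}{\alpha x}. \tag{6}$$

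*Proof.* Pad $X$, $A_t$ and $E_t$ with zeros to make them $n\times n$. Fix $t$ and work in the singular bases of $X$, where $E_{hk}=A_{hk}\sigma_k-\sigma_hD_{hk}$. Since $A$ and $D$ are symmetric,

$$\sigma_hE_{hk}-\sigma_kE_{kh}=(\sigma_k^2-\sigma_h^2)D_{hk}.$$

It follows that $(\sigma_h-\sigma_k)^2D_{hk}^2\le E_{hk}^2+E_{kh}^2$. Therefore $\|YD_t-D_tY\|_F^2\le2\|E_t\|_F^2$. Summing over $t$ gives (5), because $\sum_t\|E_t\|_F^2\le d$.

For (6), note that $X_S$ and $Y_S$ have the same nonzero singular values. Let $J$ be the coordinate projector onto $S^+$. The matrix $P_XJP_X$ has trace $\ell(S^+)$, so at most $\ell(S^+)/(1-\alpha)$ of its eigenvalues exceed $1-\alpha$. Let $\Pi$ project onto its other eigenvectors within the range of $P_X$. For $y$ in that range,

$$\alpha\|\Pi y\|^2\le y^{\mathsf T}(P_X-P_XJP_X)y=\|(I-J)y\|^2 .$$

Hence $\|\Pi Y_S\|_F^2\le\operatorname{cut}(S,S^+)/\alpha$, which bounds $k_x(\Pi Y_S)$ by the second term of (6). The rank of $Y_S-\Pi Y_S$ is at most the first term. ∎

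### Most Probes Are Kept

Let $\mathcal T_i^-\subseteq\mathcal T_i\subseteq\mathcal T_i^+$ be the sets of tests with $\tau\le(1-\alpha)\psi_i^2$, $\tau\le\psi_i^2$ and $\tau\le(1+\alpha)\psi_i^2$, respectively. Let $\mathcal P_i^-\subseteq\mathcal P_i\subseteq\mathcal P_i^+$ be their Cartesian squares. Thus $\mathcal P_i$ is the set of probes whose cap contains $i$.

**Lemma 3.** *There is $\theta=\theta(\alpha)<1$ such that the following hold for all $i,j$.*

*(a) $\nu(\mathcal T_i^-)\ge1-3\alpha$, $\ \nu(\mathcal T_i)\le1$, and $\nu(\mathcal T_i^+)\le1+\alpha$.*

*(b) Both $\nu(\mathcal T_i\setminus\mathcal T_j^+)$ and $\nu(\mathcal T_j^-\setminus\mathcal T_i)$ are at most $\beta\Delta_{ij}^2$.*

*(c) If $c_{ij}\le1-\alpha/2$, then $\nu(\mathcal T_i\cap\mathcal T_j^+)\le\xi:=2\theta^q$.*

*Proof.* (a) The upper bounds follow from $\mathbb E\psi_i^2=1$. For the lower bound, tilt the Gaussian law by the density $\psi_i^2$. The variables $\langle g_l,u_i\rangle^2$ become independent $\chi_3^2$ variables, and $\operatorname{Var}\ln\chi_3^2=\pi^2/2-4<1$.

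By Chebyshev's inequality, $a/\alpha\le\psi_i^2\le b$ with tilted probability at least $1-\alpha$. On that event, the thresholds in $[a,b]$ below $(1-\alpha)\psi_i^2$ form an interval of length at least $(1-2\alpha)\psi_i^2$. So $\nu(\mathcal T_i^-)\ge(1-\alpha)(1-2\alpha)$.

(b) A test can lie in $\mathcal T_i\setminus\mathcal T_j^+$ only if $\psi_i^2>(1+\alpha)\psi_j^2$. In that case $|\psi_i|-|\psi_j|\ge\alpha|\psi_i|/3$, so the interval of relevant thresholds has length at most

$$\psi_i^2\le9\alpha^{-2}(\psi_i-\psi_j)^2 .$$

Moreover, $\mathbb E(\psi_i-\psi_j)^2=2(1-c_{ij}^q)\le q\Delta_{ij}^2$. For the second set, exchange the roles of $i$ and $j$.

(c) Let $\theta$ be the maximum of $\mathbb E|GG'|$ over standard jointly Gaussian pairs with correlation in $[0,1-\alpha/2]$. Compactness and strict Cauchy–Schwarz give $\theta<1$. The measure in question is at most $2\,\mathbb E|\psi_i\psi_j|\le2\theta^q$. ∎

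We now fix $q=O_\alpha(\log K)$ so that $8\beta\xi K\le\alpha^3$. In particular, $\xi\le1$.

**Lemma 4.** *For every $i$, the kept probes in $\mathcal P_i^-$ have $\nu^2$-measure at least $1-7\alpha\ge1/2$.*

*Proof.* For a probe in $\mathcal P_i$, let $G$ be its cap with $B_i$ removed. Let $G^+$ consist of all $j$ such that $c_{ij}<1-\alpha/2$ and the probe lies in $\mathcal P_j^+$. By Lemma 3(c),

$$\int_{\mathcal P_i}\ell(G^+)\,d\nu^2\le\xi d .$$

Next, fix $k\notin B_i$ and any $j$. We bound the measure of probes in $\mathcal P_i$ for which $k\in G$ and $j\notin G^+$.

- If $c_{ij}\ge1-\alpha/2$, then $\Delta_{jk}\ge c_{ij}-c_{ik}\ge\alpha/2$. The measure is at most $\nu^2(\mathcal P_i\cap\mathcal P_k)\le\xi\le4\xi\Delta_{jk}^2/\alpha^2$.
- Otherwise, one of the two tests lies in $\mathcal T_k\setminus\mathcal T_j^+$, and the other lies in $\mathcal T_i\cap\mathcal T_k$. The measure is at most $2\beta\xi\Delta_{jk}^2$.

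The second case is the reason a probe uses two tests. In both cases the bound is at most $3\beta\xi\Delta_{jk}^2$. By (5) and (6),

$$\int_{\mathcal P_i}k_1(X_G)\,d\nu^2\le2\xi d+\frac{6\beta\xi d}{\alpha}\le\alpha^2r .$$

So, outside a subset of $\mathcal P_i$ of measure at most $\alpha$, we have $k_1(X_G)\le\alpha r$. For these probes, Lemma 1 shows that the columns in the cap are within squared spectral distance $\alpha^{-2}+1\le\lambda$ of a matrix of rank at most $(1+6\alpha)r$. These probes are therefore kept. Finally, $\nu^2(\mathcal P_i^-)\ge(1-3\alpha)^2\ge1-6\alpha$. ∎

### Counting Dimensions

Deleting columns cannot increase $k_\lambda$, so Step 1 ensures

$$k_s\le(1+6\alpha)r\qquad(s\ge1). \tag{7}$$

To bound $k_0$ and $\sum_sk_s$, we attach a buffer to each piece. For a kept probe $s$, let $S_s^+$ contain $j$ if probe $s$ lies in $\mathcal P_j^+$ and no earlier kept probe lies in $\mathcal P_j^-$. Probes that are not kept have empty buffers. Let $S_0^+$ contain $j$ if no kept probe lies in $\mathcal P_j^-$. Then $S_s\subseteq S_s^+$ for every $s\ge0$.

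By Lemmas 3 and 4, each draw lies in $\mathcal P_j^+$ with probability at most $(1+3\alpha)/\Theta$. It is a kept member of $\mathcal P_j^-$ with probability at least $(1-7\alpha)/\Theta$. Summing a geometric series gives

$$\mathbb E\,\#\{s\ge1:j\in S_s^+\}\le\frac{1+3\alpha}{1-7\alpha}\le1+16\alpha,\qquad \Pr(j\in S_0^+)\le e^{-T/2}. \tag{8}$$

Suppose $j$ lies outside the buffer of the piece containing $i$. Then there is a first kept probe in $\mathcal P_i\cup\mathcal P_j^-$, and it lies in

$$(\mathcal P_i\setminus\mathcal P_j^+)\cup(\mathcal P_j^-\setminus\mathcal P_i).$$

By Lemma 3(a,b), this set has measure at most $4\beta\Delta_{ij}^2$. By Lemma 4, the event therefore has probability at most $8\beta\Delta_{ij}^2$. With (5) we obtain

$$\mathbb E\sum_{s\ge0}\operatorname{cut}(S_s,S_s^+)\le16\beta d. \tag{9}$$

For the piece $S_0$ we need a sharper estimate. If $i\in S_0$ and $j\notin S_0^+$, then some draw lies in $\mathcal P_j^-\setminus\mathcal P_i$, and none of the other draws is a kept member of $\mathcal P_i$. This has probability at most

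$$N\cdot\frac{2\beta\Delta_{ij}^2}{\Theta}\Big(1-\frac1{2\Theta}\Big)^{N-1}\le8T\beta\Delta_{ij}^2e^{-T/2}.$$

By (5), (6) and (8), $\mathbb Ek_0\le(2+T)e^{-T/2}d$. We fix $T=O_\alpha(\log K)$ so that $(2+T)e^{-T/2}K\le\alpha/10$. Then $k_0\le r$ with probability at least $9/10$.

The excess $\sum_{s\ge0}\ell(S_s^+)-d$ is nonnegative, since the buffers cover all samples. By (8), its expectation is at most $17\alpha d$. By (9), the expectation of $\sum_s\operatorname{cut}(S_s,S_s^+)/(\alpha\lambda)$ is at most $16\alpha d$. Apply Markov's inequality to the sum of these two nonnegative variables and use (6). With probability at least $9/10$,

$$\sum_{s\ge0}k_s\le(1+O(\alpha))Kr. \tag{10}$$

### Adding Up the Errors

Fix a probe, and list the Gaussian vectors of its two tests as $g_1,\dots,g_{2q}$. Put

$$W=A_{g_1}\cdots A_{g_{2q}},\qquad F=WX-X\Psi .$$

Since $\Psi=D_{g_1}\cdots D_{g_{2q}}$, the difference telescopes:

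$$F=\sum_{l=1}^{2q}A_{g_1}\cdots A_{g_{l-1}}\,E_{g_l}\,D_{g_{l+1}}\cdots D_{g_{2q}} .$$

For a standard Gaussian $g$ we have $\mathbb ED_g^2=I$, $\mathbb EE_gE_g^{\mathsf T}\preceq I$ and $\mathbb EA_g^2\preceq I$. Multiply one summand by its transpose and take expectations from the innermost factors outward. The result is at most $I$. Applying the same argument to $W$, and Cauchy–Schwarz to the sum, we get

$$\mathbb E\,WW^{\mathsf T}\preceq I,\qquad \mathbb E\,FF^{\mathsf T}\preceq4q^2I .$$

Now let $S=S_s$ with $s\ge1$, and restrict $\Psi$ to $S$. There $\Psi_{ii}^2\ge\tau\tau'>0$, and $X_S=(WX_S-F_S)\Psi^{-1}$. Because $I-Q_s$ annihilates the rows of $L_s\Psi^{-1}$,

$$R_s=\Big(W(X_S-L_s)\Psi^{-1}-F_S\Psi^{-1}\Big)(I-Q_s). \tag{11}$$

Recall that $\|X_S-L_s\|^2\le\lambda$. Writing $f_i$ for the columns of $F$, we conclude that

$$R_sR_s^{\mathsf T}\ \preceq\ \frac{2\lambda}{\tau\tau'}\,WW^{\mathsf T}+2\sum_{i\in\text{cap}}\frac{f_if_i^{\mathsf T}}{\psi_i^2\psi_i'^2}. \tag{12}$$

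The right side depends only on probe $s$. We integrate it against $\nu^2$.

- The first term gives at most $2\lambda\ln^2(b/a)\,I\preceq(18\lambda q/\alpha)I$.
- For fixed Gaussian vectors, the thresholds that put $i$ in the cap have area at most $\psi_i^2\psi_i'^2$. So the second term gives at most $2\,\mathbb EFF^{\mathsf T}\preceq8q^2I$.

Thus, with $\gamma=18\lambda q/\alpha+8q^2=O_\alpha(q^2)$,

$$\mathbb E\big[R_sR_s^{\mathsf T}\,\big|\,\text{probes }1,\dots,s-1\big]\preceq\frac{\gamma}{\Theta}\,I .$$

The projector $I-Q_s$ also annihilates the rows of $L_s$. Hence $\|R_s\|^2\le\lambda$ for every $s\ge0$, and $\exp(R_sR_s^{\mathsf T}/\lambda)\preceq I+2R_sR_s^{\mathsf T}/\lambda$.

Apply the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, valid for symmetric $A,B$, once for each probe. This gives

$$\mathbb E\operatorname{tr}\exp\Big(\frac1\lambda\sum_{s\ge1}R_sR_s^{\mathsf T}\Big)\le d\Big(1+\frac{2\gamma}{\lambda\Theta}\Big)^N\le d\,e^{4T\gamma/\lambda}.$$

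Set

$$\Lambda=4T\gamma+\lambda\ln(10K/\alpha)=O_\alpha(\log^3K).$$

The expected number of eigenvalues of $\sum_{s\ge1}R_sR_s^{\mathsf T}$ above $\Lambda$ is at most $d\alpha/(10K)\le\alpha r/10$. So with probability at least $9/10$, the projector $H$ removes all of them. This is where $r$ drops out of the bound: we may discard a fraction $\alpha/K$ of the $Kr$ directions.

On this event,

$$\|X-\hat M\|^2=\Big\|(I-H)\sum_{s\ge0}R_sR_s^{\mathsf T}\,(I-H)\Big\|\le\Lambda+\lambda. \tag{13}$$

### Conclusion

The bound $k_0\le r$, inequality (10) and inequality (13) hold together with probability at least $7/10$. In Step 5, each group has weight at most the average weight of a group plus the largest weight of a piece. By (7) and (10), this is at most $(4+O(\alpha))r$.

The columns of $\hat M$ in a group lie in the sum of the range of $H$ and the column spaces of the matrices $X_{S_s}Q_s$ in that group. Each $Q_s$ has rank at most $2k_s$. So every group has rank at most $(4+O(\alpha))r\le(4+\varepsilon)r$.

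Now undo the normalization and return to the original $X$. By (2), (4) and (13),

$$\|X-XQ\|\le\|X-X_d\|+\|X_0-X_0Q\|\le\big(1+4\sqrt{\Lambda+\lambda}\,\big)\|Z\| .$$

The number of probes is $K^{O_\alpha(1)}$, and we may assume $K\le n$, so the running time is polynomial. This proves Theorem 1. ∎

### Proof of Corollary 1

By independence, the row space of $M$ is the direct sum of the row spaces of its blocks. So $P$ is block diagonal, and its columns lie in $K$ orthogonal subspaces of dimension at most $r$. Moreover,

$$\|M(I-\hat P)\|\le\sigma_{\rho+1}(X)+\|Z\|\le2\|Z\| .$$

The projectors $P$ and $\hat P$ have equal rank, so $\|P-\hat P\|=\|P(I-\hat P)\|\le2\|Z\|/\delta$.

Apply Theorem 1 to $\hat P=P+(\hat P-P)$. Since $\|P-PQ\|\le\|\hat P-\hat PQ\|+\|P-\hat P\|$, the first bound follows. The second follows from $\|X-XQ\|\le\|Z\|+\|M\|\,\|P-PQ\|$. ∎

## 7 TESTING THE LIMITS

This section examines two features of Theorem 1: the extra dimensions and the growth with $K$.

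### 7.1 Some Extra Dimensions Are Necessary

The following argument adapts the one of Andreev & Räcke (2006) for balanced graph partitioning.

**Proposition 1.** *Unless P = NP, no deterministic polynomial-time algorithm achieves a finite factor in Theorem 1 with a $(K,r)$-projector. The same holds for randomized algorithms unless NP ⊆ BPP.*

*Proof.* It is NP-hard to decide whether integers $a_1,\dots,a_h$, written in unary, fit into $K$ bins of capacity $r$. Give item $j$ its own block of $a_j$ coordinates. In that block, place $K(a_j-1)+1$ distinct points of the form $(1,t,\dots,t^{a_j-1})$. Any $a_j$ of them span the block.

A packing gives an orthogonal model with $Z=0$, so an algorithm with a finite factor must return error zero. Conversely, suppose $K$ subspaces of dimension at most $r$ contain all the points. By pigeonhole, each block lies inside one of the subspaces, and this gives a packing. ∎

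### 7.2 The Relaxation Must Lose a Power of the Logarithm

**Proposition 2.** *For every $c\ge1$ and all sufficiently large $K$, there are $r$ and $X$ such that every $(K,cr)$-projector $Q$ satisfies $\|X-XQ\|\ge\Omega_c(\sqrt{\log K})\,\eta$, where $\eta$ is the optimum of (3), and $\|X-XQ\|>0$.*

*Proof.* We use the noisy hypercube, a standard source of integrality gaps (Khot & Vishnoi, 2015). Index the rows by $v\in\{\pm1\}^K$, and set

$$r=\lceil2^K/K\rceil,\qquad \zeta=\frac{2\ln(32c)}{\ln(K/(16c))}.$$

Let $\pi(v,v')$ be the probability of reaching $v'$ from $v$ when each coordinate is flipped independently with probability $\zeta/2$. For each ordered pair $(v,v')$, let $X$ have the column $\sqrt{\pi(v,v')}\,(e_v+e_{v'})$. This matrix has full row rank $2^K\le Kr$.

Put $w_v=v\otimes v/K$. Take $A_t=\operatorname{diag}((w_v)_t)_v$, and give the column $(v,v')$ the vector $w_v$. Inner products are nonnegative, $\sum_tA_t^2=I$, and $\|A_{w_v}\|_F^2\le3\cdot2^K/K^2\le r$. The matrix $\sum_tE_tE_t^{\mathsf T}$ is diagonal, with entries

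$$\sum_v\pi(v,v')\,\|w_v-w_{v'}\|^2\le2\big(1-(1-\zeta)^2\big)\le4\zeta .$$

So $\eta^2\le4\zeta$.

Now take a subspace of dimension at most $cr$. Let $B$ be the set of $v$ such that the projection of $e_v$ onto it has squared norm above $1/8$. Then $|B|\le8cr\le(16c/K)2^K$. If $v$ or $v'$ lies outside $B$, inspecting that coordinate shows that the column $(v,v')$ has squared distance at least $\pi(v,v')/4$ from the subspace.

The small-set expansion theorem for the hypercube (O'Donnell, 2014, Section 9.5) states that

$$\sum_{v,v'\in B}\pi(v,v')\le2^K\big(|B|/2^K\big)^{2/(2-\zeta)} .$$

Hence the $K$ sets arising from $K$ subspaces together contain pairs of total weight at most

$$2^K\cdot K\,(16c/K)^{1+\zeta/2}=2^K/2 .$$

The total weight of all pairs is $2^K$, so $\|X-XQ\|_F^2\ge2^K/8$. As $X$ has $2^K$ rows, $\|X-XQ\|^2\ge1/8$. Since $\eta^2=O_c(1/\log K)$, the claim follows. ∎

The worst-case loss in rounding (3) is therefore between $(\log K)^{1/2}$ and $(\log K)^{3/2}$. We have not determined the exponent. Proposition 2 concerns this relaxation only, and does not rule out a constant factor by another method.

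## REFERENCES

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 2002.

K. Andreev and H. Räcke. Balanced graph partitioning. *Theory of Computing Systems*, 2006.

Anonymous. Universal clustering bounds. Manuscript under double-blind review, n.d.

H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 1981.

P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. In *APPROX-RANDOM*, 2012.

M. Bentert, F. V. Fomin, P. A. Golovach, S. Saha, S. Seetharaman, K. Simonov, and A. Upasana. Line cover and related problems. arXiv:2512.17268, 2025.

P. Chandra, A. Garg, N. Kayal, K. Mittal, and T. Sinha. Learning arithmetic formulas in the presence of noise: A general framework and applications to unsupervised learning. In *ITCS*, 2024.

M. Charikar and L. Hu. Approximation algorithms for orthogonal non-negative matrix factorization. In *AISTATS*, 2021.

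E. Chlamtac, K. Makarychev, and Y. Makarychev. How to play unique games using embeddings. In *FOCS*, 2006.

J. P. Costeira and T. Kanade. A multibody factorization method for independently moving objects. *International Journal of Computer Vision*, 1998.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 1970.

A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *STOC*, 2011.

R. Kannan and S. Vempala. Spectral algorithms. *Foundations and Trends in Theoretical Computer Science*, 2009.

S. Khot and N. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. *Journal of the ACM*, 2015.

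J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 2002.

A. Kumar and R. Kannan. Clustering with spectral norm and the k-means algorithm. In *FOCS*, 2010.

T. Maehara and K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM Journal on Matrix Analysis and Applications*, 2011.

K. Makarychev, Y. Makarychev, L. Shan, and A. Vijayaraghavan. Higher-order Cheeger inequality for partitioning with buffers. In *SODA*, 2024.

N. Megiddo and A. Tamir. On the complexity of locating linear facilities in the plane. *Operations Research Letters*, 1982.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. K. Sinop. How to round subspaces: A new spectral clustering algorithm. In *SODA*, 2016.

M. Soltanolkotabi, E. Elhamifar, and E. J. Candès. Robust subspace clustering. *Annals of Statistics*, 2014.

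Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. *Journal of Machine Learning Research*, 2016.
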